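# A Fifth Instability Mechanism for Differential-Algebraic Power System Models and Its Critical Clearing Time Sensitivity

Claude

*Autonomous unpublished manuscript*

*Abstract*—Methods for computing stability margins of differential-algebraic equation (DAE) models assume that the quasi-stability boundary has four kinds of components: the singular surface, trajectories ending at semi-saddles, trajectories ending at pseudo-saddles, and stable manifolds of equilibria or periodic orbits. We prove that this list fails on an open set of smooth systems for every number $n\ge3$ of dynamic states. The missing component consists of trajectories that graze the singular surface at pseudo saddle-nodes. Under explicit nondegeneracy conditions, it must appear as an operating point approaches a singularity induced bifurcation. For generic systems with $n\le4$, we show that it completes the list of ways in which boundary trajectories end on the singular surface, up to a set of codimension two. For larger $n$ the same holds for end points outside an explicit set of codimension five. We also derive the critical clearing time (CCT) sensitivity for faults that cross the new component transversally. The mechanism is shown to determine the CCT of a one machine system with a voltage regulator operating near the bifurcation.

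## I. Introduction

When loads are represented by static characteristics, a power system model is a DAE whose algebraic part can become singular. A post-fault trajectory that reaches the singular surface leaves the domain of the model, and Hiskens and Hill [2] associated this event with voltage collapse. To compute a CCT sensitivity or a stability margin, one therefore needs to know how a marginally stable trajectory can meet this surface.

The accepted answer comes from the taxonomy theory of Venkatasubramanian, Schättler and Zaborszky [3]; see also Chiang and Alberto [4]. As stated in [1, Sec. II-B] and [7, Theorem 1], the quasi-stability boundary is made up, after taking closures, of

1. pieces of the singular surface,
2. trajectories ending at semi-saddles,
3. trajectories ending at transverse saddle pseudo equilibria (pseudo-saddles),
4. stable manifolds of type-1 equilibria and periodic orbits.

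Sharma et al. [5] derived CCT sensitivity for a controlling unstable equilibrium, and Mishra et al. [6] treated inequality constraints. Mishra [1] then gave expressions for items 1–3 and tested them on systems with two dynamic states. Recently, Li, Yao and Gan [7] built a voltage stability margin for larger systems on item 3.

This paper shows that a fifth item is needed as soon as there are three dynamic states. Its trajectories end at nontransverse pseudo equilibria, which belong to the lower dimensional "bad set" of [3]. These end points form a manifold of dimension only $n-3$. However, each attracts a two-dimensional set, so together they attract a hypersurface. We do not claim an error in the deductions of [3] from its standing assumptions. Our results show that any assumptions implying the four-item list must fail on an open set of systems.

The end points themselves are known in the theory of constrained and slow-fast equations, which goes back to Takens [9], as folded saddle-nodes of type I [10], [13]. Perryman and Wieczorek [11] and O'Sullivan et al. [12] met them in tipping problems with two slow variables, where they occur only at special parameter values. Beardmore and Laister [14] used an invariant manifold to continue DAE solutions smoothly through the singular surface near a singular equilibrium, and Lemma 1 below builds on that idea. Our contributions are the robust role of these points in the stability boundary, the associated CCT sensitivity, and a completeness theorem for the enlarged list. That theorem concerns generic systems and trajectories ending on the singular surface. For $n\ge5$ it leaves out end points in a set of codimension five.

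Section II fixes the model and terminology. Section III contains the three main theorems. Section IV discusses their numerical use. Section V applies them to a one machine system and proves the failure of the four-item list.

## II. System Model and Singular Points of DAE Systems

### A. DAE System Dynamics

The post-fault system is
$$\dot x=f(x,y),\qquad 0=g(x,y),\qquad x\in\mathbb R^n,\ y\in\mathbb R^m,\ n\ge2. \tag{1}$$
The functions $f,g$ are $C^\infty$ and may depend smoothly on a parameter $p$. We assume that $0$ is a regular value of $g$, so $\Gamma=\{g=0\}$ is an $n$-manifold. Put
$$\Delta=\det g_y,\qquad S=\Gamma\cap\{\Delta=0\},\qquad \Gamma^+=\Gamma\cap\{\Delta>0\}.$$

The stability region $A$ of a hyperbolic stable equilibrium point (SEP) in $\Gamma^+$ consists of the points whose trajectories stay in $\Gamma^+$ and converge to it. It is open, jointly in the state and $p$. The quasi-stability boundary is $\partial\bar A$. A trajectory in $\Gamma^+$ *ends at* $q\in S$ if it tends to $q$ as $t$ increases to some $T<\infty$. It ends *tangentially* if also $\dot\Delta\to0$.

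The time change $dt=\Delta\,d\tau$ gives the regularized vector field $X$ of [3], [9]:
$$x'=\Delta f,\qquad y'=\kappa:=-\operatorname{adj}(g_y)\,g_xf. \tag{2}$$
If a trajectory ends at $q$, then either $X(q)\ne0$ and $q$ is reached at finite $\tau$, or $X(q)=0$ and $\tau\to\infty$. Define
$$\sigma=-\operatorname{tr}\big(f_y\operatorname{adj}(g_y)\,g_x\big). \tag{3}$$
We have $Xg\equiv0$. Piola's identity gives $\operatorname{div}X=\Delta\operatorname{tr}f_x+\sigma$. Thus at a zero of $X$ in $S$, the trace of $DX$ on $T\Gamma$ is $\sigma$.

### B. Points of the Singular Surface

Near a point where $g_y$ has corank one, $\Gamma$ has coordinates $(u,z)$, where $z$ consists of $n-1$ components of $x$. On $S$ the vector $\partial_u$ spans $\ker g_y$. Let $V$ be the $z$-components of $f$ and let $k=Xu$. Then
$$u'=k,\qquad z'=\Delta V. \tag{4}$$
Writing $V$ also for the operator $V\cdot\partial_z$, we get
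$$\begin{pmatrix}k\\ \Delta\end{pmatrix}'=M\begin{pmatrix}k\\ \Delta\end{pmatrix},\qquad M=\begin{pmatrix}k_u&Vk\\ \Delta_u&V\Delta\end{pmatrix}. \tag{5}$$
Let $\Psi=\{\Delta=k=0\}$. On $\Psi$ the eigenvalues of $DX$ are those of $M$ together with $n-2$ zeros, so $\operatorname{tr}M=\sigma$.

A *pseudo-saddle* is a point of $\Psi$ with $\det M<0$. A *pseudo-sink* is a point of $\Psi$ where $M$ is Hurwitz. A *semi-saddle* is a point of $S$ with $X\ne0$, $X\Delta=0$ and $X^2\Delta>0$. A *fold* is a corank one point with $\Delta_u\ne0$. At a fold we always take $u=\Delta$.

**Definition.** A *grazing point* is a fold at which
$$k=0,\qquad Vk=0,\qquad V^2k>0,\qquad \sigma=k_u<0,\qquad k_z\neq0. \tag{6}$$

Thus one eigenvalue of $M$ is negative, and the other passes from negative to positive along $\Psi$ in the direction of motion. Since $V(Vk)\ne0=Vk$, the first two equations are independent on $S$. Grazing points therefore form an $(n-3)$-manifold.

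## III. Stability Boundary and CCT Sensitivity Derivation

### A. Overview

We first reduce the DAE locally to a smooth system with one inequality constraint. This gives the new boundary component and its CCT sensitivity (Theorem 1) and shows when the component must occur (Theorem 2). We then examine the remaining points of $S$ (Theorem 3).

We use the following standard reduction theorem [15, Ch. 5]. Suppose a zero of a $C^\infty$ vector field has one simple eigenvalue $\sigma\ne0$ and all others zero. Then for every finite $r$ there are local $C^r$ coordinates $(v,c)$, with $v$ scalar, in which
$$v'=a(v,c)\,v,\qquad c'=X_c(c). \tag{7}$$
Here $a=\sigma$ at the zero, and $\{v=0\}$ is a center manifold. Parameters may be appended to $z$ and $c$ as variables with zero velocity. Throughout, $r$ is as large as needed.

### B. Reduction to an Inequality Constrained System

**Lemma 1.** *Let $q$ be a fold with $k=Vk=0$ and $\sigma<0$. On a box around $q$ there are $C^r$ coordinates $(v,c)$, with $c=z$ on $\{v=0\}$, such that*
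$$\Delta=h(c)+v,\qquad v'=-\alpha(v,c)\,v,\qquad c'=h(c)\,Y(c), \tag{8}$$
*where $Y(c)=V(h(c),c)$, $\alpha(q)=-\sigma$ and $h_c(q)=-k_z/\sigma$. A trajectory starting in $\Gamma^+$ sufficiently near $q$ behaves as follows.*

*(a) If $h>0$, it stays in $\Gamma^+$, with $c$ following a $Y$-orbit, until that orbit leaves the box or reaches $\{h=0\}$. In the latter case the trajectory ends there, with $v\to0$ and $\dot\Delta\to Yh$.*

*(b) If $h=0$, then $c$ is constant and the trajectory ends at $(0,c)$ with $\dot\Delta\to-\alpha$.*

*(c) If $h<0$, it reaches $S$ at finite $\tau$.*

*At a point with $v=h=0$, the eigenvalues of $M$ are $-\alpha$ and $Yh$. If $Yh=0$ there, then*
$$Y^2h=-V^2k/\sigma. \tag{9}$$

*Proof.* Since $k_zV=0$, the eigenvalue $\sigma$ of $DX(q)$ has right eigenvector $(\sigma,V)$ and left eigenvector $(\sigma,k_z)$. The center manifold is therefore a graph $u=h(z)$ with $h_z(q)=-k_z/\sigma$. By (4) the field on it is $hY$.

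Apply (7). The function $\Delta-h(c)$ vanishes on $\{v=0\}$. Its $v$-derivative at $q$ is nonzero because the right eigenvector has a nonzero $u$-component. Taking this function as the new $v$ gives (8).

Put $\gamma=|\sigma(q)|/3$. As $Yh(q)=0$, we can shrink the box so that $\alpha\ge2\gamma$, $\alpha+v\alpha_v\ge\gamma$ and $|Yh|\le\gamma$. The sign of $h$ is preserved because $h'=h\,Yh$. For $h\ne0$,
$$(v/h)'=-(\alpha+Yh)(v/h). \tag{10}$$
Hence $\Delta/h=1+v/h$ moves monotonically and exponentially towards $1$.

For (a), put $ds=h\,d\tau$. Then $dc/ds=Y$, and $dt/ds=\Delta/h$ stays between two positive constants. Reaching $h=0$ takes infinite $\tau$, so $\dot\Delta=(h\,Yh-\alpha v)/(h+v)\to Yh$. Part (b) is immediate. For (c), as long as $\Delta>0$ we have $|h|<v\le v(0)\exp(-2\gamma\tau)$, so the orbit cannot leave the box. If this lasted forever, (10) would give $\Delta/h\to1$, contradicting $h<0<\Delta$.

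The eigenvalues are read from (8). Invariance of the graph gives $k(h(c),c)=h\,Yh$. Applying $Y$ twice at a point where $h=Yh=0$ gives $k_uY^2h+V^2k=0$, which is (9). ∎

### C. Post-Fault Trajectory Grazing the Singular Surface

Exactly one trajectory in $\Gamma^+$ leaves a grazing point $q$. Indeed, backward convergence to $q$ forces $v=0$ and puts $c$ on the $Y$-orbit through $q$, along which $h$ has a strict minimum by (9).

Let $\zeta(t^{cl},p)\in\Gamma^+$ be the state just after a fault is cleared at time $t^{cl}$. We assume it is smooth up to and slightly beyond
$$\mathrm{CCT}(p)=\inf\{t^{cl}\ge0:\ \zeta(t^{cl},p)\notin A\}.$$
Let $\Delta(t;t^{cl},p)$ be the value of $\Delta$ at time $t$ after clearing.

**Theorem 1.** *For $p=p^*$, let a trajectory end tangentially at a grazing point $q$, and let the trajectory leaving $q$ lie in $A$.*

*(a) Near each point of the incoming trajectory there is a $C^r$ function $\mu$ of the state and $p$, with nonzero state gradient, such that*

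- *points with $\mu>0$ lie in $A$;*
- *trajectories with $\mu=0$ end tangentially at grazing points;*
- *trajectories with $\mu<0$ end at pseudo-sinks.*

*In particular, $\partial\bar A$ is locally the hypersurface $\{\mu=0\}$, which we call a grazing sheet.*

*(b) Suppose the incoming trajectory starts at $\zeta(\mathrm{CCT}(p^*),p^*)$, with $\mathrm{CCT}(p^*)>0$, and ends at time $T$. Suppose $\zeta(\cdot,p^*)$ is transversal to the sheet there. Then CCT is $C^\infty$ near $p^*$ and*
$$\boxed{\ \frac{\partial\,\mathrm{CCT}}{\partial p}\Big|_{p^*}=-\lim_{t\uparrow T}\ \frac{\partial\Delta(t;t^{cl},p)/\partial p}{\partial\Delta(t;t^{cl},p)/\partial t^{cl}}\ } \tag{11}$$
*The derivatives are evaluated on the critical trajectory. Both have finite limits, the denominator's limit is nonzero, and stopping at time $t$ causes an error $O(T-t)$.*

*Proof.* (a) By (9), $Y$ is transversal to $\{Yh=0\}$. Choose flow-box coordinates $c=(s,\eta)$ with $Y=\partial_s$ and with $s=0$ on that hypersurface. Then
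$$h=\mu(\eta)+s^2E(s,\eta),\qquad E>0, \tag{12}$$
and $Yh$ has the sign of $s$. The state gradient of $\mu$ is nonzero because $k_z\ne0$. By Lemma 1, the tail of the incoming trajectory has $h>0$, $s<0$ and $\eta=\eta(q)$. Fix a point of this tail, with $s=s_0$, and apply Lemma 1(a) to nearby points.

If $\mu<0$, the first zero of $h$ has $Yh<0$, so the end point is a pseudo-sink. If $\mu=0$, the trajectory ends tangentially at $s=0$, at a grazing point by (9). If $\mu>0$, it reaches a fixed section $s=s_1>0$. The elapsed time $\tau=\int ds/h$ tends to infinity as $\mu\to0$, so $v$ is small on arrival. The arrival point is thus close to the trajectory leaving $q$, and it lies in $A$ by openness.

Pulling $\mu$ back by the flow proves (a) at earlier points.

(b) Near the critical clearing time, $\zeta\in A$ exactly when $\mu\circ\zeta>0$. Earlier clearing times remain stable for $p$ near $p^*$ by compactness. The implicit function theorem shows that CCT is $C^r$, with derivative
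$$-\partial_p(\mu\circ\zeta)\big/\partial_{t^{cl}}(\mu\circ\zeta).$$
The hypotheses persist for nearby $p$, where the argument can be repeated with any $r$. So CCT is $C^\infty$.

Let $\delta$ denote differentiation with respect to $t^{cl}$ or a component of $p$, at fixed $s\in[s_0,0)$. The variation $\delta\eta$ is constant, and
$$\frac{dv}{ds}=-\frac{\alpha v}{h},\qquad \frac{dt}{ds}=1+\frac vh .$$
On the critical trajectory $h\asymp s^2$. Hence $I(s)=\gamma\int_{s_0}^s ds/h$ grows like $1/|s|$, and $v=O(\exp(-2I))$. The variational equations are
$$\frac{d\,\delta v}{ds}=-\frac{\alpha+v\alpha_v}{h}\,\delta v+O\Big(\frac{|v|}{s^4}\Big),\qquad 
\frac{d\,\delta t}{ds}=O\Big(\frac{|\delta v|}{s^2}+\frac{|v|}{s^4}\Big).$$
Since $\exp(-I)/s^4$ is integrable, $\delta v=O(\exp(-I))$ and $\delta t$ is bounded. By (8) and (12), $\delta\Delta=\delta\mu+O(s^2)$ and $\dot\Delta=O(s)$. The variation of $\Delta$ at fixed $t$ is therefore
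$$\delta\Delta-\dot\Delta\,\delta t=\delta\mu+O(s).$$
As $|s|\asymp T-t$, this proves (11). ∎

### D. Operating Point Near a Singularity Induced Bifurcation

A singularity induced bifurcation (SIB) occurs when an equilibrium reaches $S$ [8]. Let $p$ be scalar, and let $q$ be a fold of the system at $p=0$ with $f(q)=0$ and $\sigma(q)<0$. Then $k=V=0$ at $q$, so Lemma 1 applies. Using derivatives at $q$ with respect to the state only, put
$$\ell=-k_z/\sigma,\qquad B=V_z+V_u\ell. \tag{13}$$
These are the linearizations of $h$ and $Y$. The matrix $B$ carries the $n-1$ modes that stay finite at the SIB.

**Theorem 2.** *Assume $B$ is Hurwitz and that for small $p>0$ there is an equilibrium $q_p\in\Gamma^+$ tending to $q$ as $p\downarrow0$. There is a fixed neighborhood $O$ of $q$ such that, for all small $p>0$, $q_p$ is an SEP and the following hold.*

*(a) Every trajectory starting in $\partial A\cap O$ outside the two hypersurfaces $\{\Delta=0\}$ and $\{h=0\}$ ends tangentially at a point of $\Psi$ with $\det M=0$.*

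*(b) If $\ell$ and $\ell B$ are linearly independent, then $\partial\bar A$ contains a grazing sheet.*

The condition in (b) says that at least two finite modes are visible in $\Delta$. It holds for an open dense set of pairs $(\ell,B)$ when $n\ge3$, and never when $n=2$.

*Proof.* By (8), $q_p=(0,c_p)$, where $c_p$ is the hyperbolic sink of $Y$ continuing $q$. Also $\varepsilon:=h(c_p)=\Delta(q_p)>0$. Hence $q_p$ is an SEP. Choose $O$ so that, for all small $p$, the $Y$-orbits from $O$ stay in the box and converge to $c_p$. Lemma 1 gives
$$A\cap O=O\cap\{\Delta>0\}\cap\{h>0\text{ on the whole forward }Y\text{-orbit of }c\}. \tag{14}$$

(a) The initial point has $\Delta>0$ and $h>0$ but is not in $A$. So its $Y$-orbit has a first zero of $h$. If $Yh\ne0$ there, all nearby orbits also reach $h=0$, which is impossible at a point of $\bar A$. Thus $Yh=0$, and Lemma 1 gives the claim.

(b) Put $c=c_p+\varepsilon\xi$. As $p\downarrow0$, we have $Y/\varepsilon\to B\xi$ and $h/\varepsilon\to1+\ell\xi$ in $C^2$ on compact sets. A quadratic Lyapunov function for $B$ serves for all small $p$. Therefore, along the $Y$-orbit starting from $\xi$,
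$$h(c(s))/\varepsilon\ \longrightarrow\ 1+\ell\exp(Bs)\,\xi, \tag{15}$$
together with two $s$-derivatives, uniformly for $s\ge0$ and bounded $\xi$.

The functions $\ell\exp(Bs)\xi$ form the solution space of a scalar linear differential equation with a real Hurwitz characteristic polynomial. Its degree is at least two by hypothesis. It thus has a factor $\lambda^2+b_1\lambda+b_0$ with $b_0,b_1>0$. Choose $\xi_0$ so that $\varphi(s)=\ell\exp(Bs)\xi_0$ satisfies
$$\varphi_{ss}+b_1\varphi_s+b_0\varphi=0,\qquad \varphi(0)=-1,\qquad \varphi_s(0)=0.$$
Then $\varphi_{ss}(0)=b_0>0$. The quantity $\varphi_s^2+b_0\varphi^2$ is strictly decreasing, so $\varphi(s)>-1$ for $s>0$.

Since $\ell$ and $\ell B$ are independent, the equations $h=Yh=0$ have a solution $\xi_p\to\xi_0$. There $Y^2h>0$, so it is a grazing point by (9) and $\ell\ne0$. On its forward $Y$-orbit, $h$ is positive for small $s>0$ by convexity, and for all other $s>0$ by (15). The outgoing trajectory therefore lies in $A$. The backward $Y$-orbit in $\{v=0\}$ supplies a tangential incoming trajectory, and Theorem 1(a) applies. ∎

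### E. Completeness of the Enlarged List

We say that a set has *codimension $j$* if it lies in a countable union of submanifolds of $\Gamma$ of dimension at most $n-j$. It is *negligible* if it lies in a countable union of Lipschitz images of subsets of $\mathbb R^{n-2}$.

Let $N=\Psi\cap\{\det M=0\}$. Let $N_1\subset N$ consist of the points that are not folds and the folds with $V^2k=0$.

At a corank two point, let $\Pi$ be the projection onto the cokernel of $g_y$, and put
$$Q(\nu)=\tfrac12\Pi g_{yy}(\nu,\nu)\quad(\nu\in\ker g_y),\qquad b=\Pi g_xf.$$
Call the point *simple* if $Q(\nu)\ne0$ for $\nu\ne0$ and $b$ is a regular value of $Q$.

The *exceptional set* $Z$ consists of $N_1\cap\{\sigma=0\}$, the nonsimple corank two points, and the points of higher corank. Both $\kappa$ and $\sigma$ vanish on $Z$, since $\operatorname{adj}g_y=0$ at corank two or more.

**Theorem 3.** *For a residual set of pairs $(f,g)$ in the Whitney $C^\infty$ topology, $Z$ has codimension five and every stability region has the following property. Apart from a negligible set of initial points, each trajectory in $\partial A\cap\Gamma^+$ that ends in $S\setminus Z$ ends*

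- *at a semi-saddle,*
- *at a pseudo-saddle, or*
- *tangentially at a grazing point.*

*The set $Z$ is empty if $n\le4$. It is also empty, for any $n$, if $\kappa$ and $\sigma$ have no common zero on $S$.*

*Proof.* *Generic properties.* By Thom's transversality theorem [16], a semialgebraic condition of codimension $j$ on jets at points of $\Gamma$ generically holds on a set of codimension $j$. For $g$, the standard counts [16] are as follows. Corank $j$ occurs on a submanifold of codimension $j^2$. At corank one, $d\Delta\ne0$ on $T\Gamma$, and $\{\Delta=\Delta_u=\Delta_{uu}=0\}$ has codimension three. At corank two, $Q$ and $b$ can be varied freely, so nonsimple points have codimension five.

Now fix $g$ near a corank one point, and write the component of $x$ missing from $z$ as $x_1=\chi(u,z)$. Then $\Delta=\rho\chi_u$ with $\rho\ne0$, and $k=\rho(f_1-\chi_zV)$. So the jets of $k$ and $V$ can be varied freely through $f$. Consequently, generically $V\ne0$ on $\Psi$, and $dk,d\Delta$ are independent there, since each failure has codimension $n+1$.

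When $V\neq0$, the quantities $k,k_u,Vk,V^2k$ are independent functions of the jet at a fold. At any other corank one point, $k,k_u,V\Delta$ are independent, with $\det M=k_uV\Delta$ and $\operatorname{tr}M=k_u+V\Delta$. Hence $N$, $N_1$ and $Z$ generically have codimensions three, four and five.

Let a boundary trajectory end at $q\notin Z$. The set $\partial A\cap\Gamma^+$ is invariant, so $q\in\bar A$. Countably many charts suffice in each case below. It is enough to confine the tails of the unwanted trajectories to a negligible set, since a countable union of its images under the flow is again negligible.

*Case 1: corank one and $k(q)\ne0$.* If $\Delta_u\ne0$, then $X\Delta=k\Delta_u$ is nonzero, and it is negative because the orbit arrives from $\Gamma^+$. All nearby orbits in $\Gamma^+$ then reach $S$, contradicting $q\in\bar A$. So $\Delta_u=0$, and $X^2\Delta=k^2\Delta_{uu}$ at $q$. Arrival from $\Gamma^+$ requires $\Delta_{uu}\ge0$. If $\Delta_{uu}>0$, then $q$ is a semi-saddle. Otherwise $q$ lies in a set of codimension three, and the $X$-orbits through that set form a negligible set.

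*Case 2: $q\in\Psi$ and $\det M\ne0$.* We use (5) to exclude $\det M>0$.

If $\sigma<0$, a quadratic Lyapunov function for $M(q)$ shows that $(k,\Delta)$ decays exponentially near $q$. Since $|X|=O(|k|+|\Delta|)$, all nearby orbits stay near $q$ and converge to $S$. This contradicts $q\in\bar A$.

If $\sigma>0$, a positive definite quadratic form in $(k,\Delta)$ increases near $q$, so the orbit cannot converge to $q$.

If $\sigma=0$, the eigenvalues of $M(q)$ are imaginary. The angular velocity of $(k,\Delta)$ is then bounded away from zero near $q$, which forces $\Delta$ to change sign.

Thus $q$ is a pseudo-saddle.

*Case 3: $q\in N$ and $\sigma\ne0$.* Use (7). The center manifold contains $\Psi$ as a hypersurface. As $dk,d\Delta$ are independent, one of $k,\Delta$ restricts to a defining function of this hypersurface, and the other is a multiple of it. Dividing $X=k\partial_u+\Delta V$ by the defining function gives a $C^{r-1}$ field $Y$ on the center manifold. It does not vanish, because $\partial_u$ and $V$ are independent. On the tail of the trajectory, $c$ must lie on the local $Y$-orbit through $q$.

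If $\sigma>0$, convergence also forces $v=0$. These tails lie in a set parametrized by $q\in N$ and the time along $Y$, which is negligible.

If $\sigma<0$ and $q\in N_1$, the tails lie in a set parametrized by $q\in N_1$, the time along $Y$, and $v$. This set is negligible too.

In the remaining situation $q$ is a fold with $\sigma<0$, $V^2k\ne0$ and $k_z\ne0$. By Lemma 1 the tail has $h\ge0$. Tails with $h=0$ are parametrized by $q\in N$ and $v$, and are negligible. If $h>0$, then $h=Yh=0$ at $q$ forces $Y^2h\ge0$ there. By (9), $V^2k>0$. So $q$ is a grazing point, and the arrival is tangential by Lemma 1(a).

*Case 4: $q\in N\setminus N_1$ and $\sigma=0$.* We show that this cannot occur. Here $q$ is a fold with $k=k_u=Vk=0$ and $\beta:=V^2k(q)\ne0$. With $w=u^2/2$, the equations in real time are
$$\dot w=k(\sqrt{2w},z),\qquad \dot z=V(\sqrt{2w},z). \tag{16}$$
Take points of $A$ tending to $q$. The right side of (16) is bounded, so their trajectories stay in the chart for a common positive time. By Arzelà–Ascoli, a subsequence converges to a solution starting at $q$. Joining it to the incoming trajectory gives a solution with $w\ge0$ on both sides of $t=0$, passing through $q$ at $t=0$.

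Let $U(t)$ be the maximum of $u$ between $0$ and $t$. Along this solution,
$$(Vk)(0,z)=\beta t+o(t),\qquad \frac{d}{dt}k(0,z)=(Vk)(0,z)+O(u),\qquad k_u(0,z)=O(t).$$
Expanding $k$ in $u$ and integrating twice gives
$$w=\beta t^3/6+o(|t|^3)+O(t^2U+|t|U^2).$$
Taking maxima yields $U=O(|t|^{3/2})$. Hence $w=\beta t^3/6+o(|t|^3)$ changes sign, a contradiction.

*Case 5: $q$ is a simple corank two point.* Write
$$T-t=s^2,\qquad x=x_q-s^2\xi,\qquad y=y_q+s\nu+s^2\omega,$$
with $\nu\in\ker g_y(q)$ and $\omega$ in a complement. The differential equation becomes
$$\xi(s)=\int_0^1 2\theta\, f\big(x(\theta s),y(\theta s)\big)\,d\theta, \tag{17}$$
so $\xi\to f(q)$ as $s\to0$.

The component of $g=0$ in the range of $g_y$ gives $s^2\omega=O(s^2+|s\nu|^2)$. The cokernel component then gives $Q(s\nu)=O(s^2)+o(|s\nu|^2)$. As $Q$ has no nontrivial zero, $\nu$ and $\omega$ are bounded.

The function $g/s^2$ extends smoothly to $s=0$, with value
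$$-g_x\xi+g_y\omega+\tfrac12g_{yy}(\nu,\nu).$$
At $\xi=f(q)$ its zeros correspond to the roots of $Q(\nu)=b$. By simplicity they are finite in number and nondegenerate. So $(\nu,\omega)$ converges to one of them. By the implicit function theorem, for small $s$ it equals one of finitely many smooth functions of $(s,\xi,q)$.

After substitution, (17) is a contraction for $\xi\in C([0,s_0])$ near $f(q)$, with constant $O(s_0)$. For each small rational $s_0$, the state at $s=s_0$ is therefore a locally Lipschitz function of $q$. Every trajectory under consideration passes through one of these countably many images of an $(n-4)$-manifold. Their union is negligible. ∎

Negligible sets do not affect typical faults. Suppose a family of fault curves $\zeta(t^{cl},\theta)$, $\theta\in\mathbb R^d$, is a submersion into $\Gamma^+$. The preimage of a negligible set has Hausdorff dimension at most $d-1$, so almost every curve misses it.

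## IV. Notes on Numerical Implementation

By (12), a critical trajectory on a grazing sheet has $\Delta\asymp(T-t)^2$. Slightly later clearing ends at a pseudo-sink, so the fault has no controlling pseudo-saddle. The linear system used for pseudo-saddles in [1, Eq. (21)] cannot be inverted here. The terminal velocity is tangent to $\Psi$, which puts $(0,1,\dot y(T))$ in the kernel of its matrix.

Expression (11) needs only ordinary trajectory sensitivities at regular points, combined as $\Delta_x\,\delta x+\Delta_y\,\delta y$. Neither the center manifold nor the grazing point has to be computed.

The sign of $\sigma$ excludes the mechanism in two familiar classes. If $g_xf_y\equiv0$, as for classical second order machines with frequency independent loads, then $\sigma=0$. Alternatively, suppose $g=\mathcal U_y$ and $f=(J-R)\mathcal U_x+f_0(x)$, with constant matrices $J=-J^T$ and $R\succeq0$. Wherever $\mathcal U_{yy}\succeq0$,
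$$\sigma=\operatorname{tr}\big(R\,\mathcal U_{xy}\operatorname{adj}(\mathcal U_{yy})\,\mathcal U_{yx}\big)\ge0.$$
The next section shows that a voltage regulator can make $\sigma$ negative.

## V. Results

### A. One Machine One Bus System with a Voltage Regulator

Take the model of [1, Eq. (25)] with emf $2.5$, reactance $1.5$, and unit mechanical power, inertia and damping constants. Add a reactive injection $x_3$ under integral voltage control with setpoint $1+p$:
$$\begin{aligned}
\dot x_1&=x_2+1-\tfrac53y\sin x_1, &\qquad \dot x_2&=1-\tfrac53y\sin x_1-x_2,\\
\dot x_3&=2(1+p-y), & 0&=\tfrac23y^2-\tfrac53y\cos x_1+Q_l-x_3.
\end{aligned} \tag{18}$$
The sign of $g$ is chosen so that $u=\Delta=\frac43y-\frac53\cos x_1$ is positive on the high voltage branch.

The equilibrium $q_p$ has $y=1+p$, $x_2=0$ and $x_1=\arcsin(0.6/(1+p))$. Hence $\varepsilon=\Delta(q_p)=\frac7{12}p+O(p^2)$, and $q=q_0$ is a fold. Let $z$ be the deviation of $(x_1,x_2)$ from $q$. Linearization gives
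$$\sigma=-1,\qquad \ell=\Big(\frac{25}9,\,-\frac43\Big),\qquad B=\begin{pmatrix}-8/3&2\\-8/3&0\end{pmatrix}.$$
The eigenvalues of $B$ are $\frac43(-1\pm i\sqrt2)$. So $B$ is Hurwitz, $\ell$ and $\ell B$ are independent, and Theorem 2(b) applies.

**Corollary 1.** *For every $n\ge3$ and $m\ge1$ there is a nonempty $C^\infty$-open set of systems (1) whose quasi-stability boundary contains a hypersurface disjoint from the closure of components 1–4 of Section I.*

*Proof.* Fix a small $p>0$ in (18), and append equations $\dot x_j=-x_j$ and $0=y_j$ as needed. Theorem 2(b) gives a grazing sheet. By the three alternatives in Theorem 1(a), a neighborhood of a point of the sheet meets none of components 1–4.

The same theorem shows that this property persists in every smooth one-parameter family. Any sequence of systems converging to ours has a subsequence on such a family, with parameter values tending to the base value [17, Sec. 2.8]. So the property holds on a neighborhood. ∎

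### B. CCT of a Three Phase Fault

As in [1], the fault sets $y=0$ and is cleared without changing the network. It starts from $q_p$, and the high voltage solution is taken on clearing.

**Proposition 1.** *For all small $p>0$, this fault leaves $A$ transversally through a grazing sheet, so (11) applies. As $p\downarrow0$,*
$$\mathrm{CCT}(p)\sim\tfrac38\,(7\rho^*p)^{2/3}\approx0.69\,p^{2/3},$$
*where $-1/\rho^*$ is the minimum over $s\ge0$ of $\varphi(s)=-\ell\exp(Bs)(1,4)^T$.*

*Proof.* On $\Gamma$,
$$\tfrac38u^2=x_3-Q_l+\tfrac{25}{24}\cos^2x_1. \tag{19}$$
Along the fault the right side equals $\frac38\varepsilon^2+t^{cl}(1+o(1))$ for small $t^{cl}$ and $p$. So $t^{cl}$ is a smooth function of $(u^2,p)$. Let $C(u,p)$ be the value of $c-c_p$ just after clearing. It is $C^r$ near $(0,0)$, and $C(\varepsilon,p)=0$.

First let $p=0$. Put $P=z+(z_1-x_3+x_3(q))(1,1)^T$. By (19),
$$P=z-\tfrac38u^2(1,1)^T+O(z_1^2)\quad\text{on }\Gamma.$$
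Both during and after the fault,
$$\dot P=(2x_2,0)^T+2y\big(1-\tfrac53\sin x_1\big)(1,1)^T .$$
During the fault $y=0$, so on the fault curve $P=O((t^{cl})^2)=O(u^4)$.

The invariant curve $\{c=0\}$ is tangent to $\partial_u$. On it, $z=O(u^2)$, $k=-u+O(u^2)$ and $\dot P=Bz+O(u^3)$. Thus $dP/du=u\dot P/k=-Bz+O(u^3)$. This gives $P=O(u^3)$, then $z=\frac38u^2(1,1)^T+O(u^3)$, and finally
$$P=\tfrac1{12}u^3(1,4)^T+O(u^4)\quad\text{on }\{c=0\}.$$

In the coordinates $(u,P)$, the derivative $\partial c/\partial P$ at $q$ is the identity. Comparing the two curves gives $C(u,0)=-\frac1{12}u^3(1,4)^T+O(u^4)$. The identity $C(\varepsilon,p)=0$ then forces $C_p(0,0)=0$, so
$$C(u,p)=-\tfrac1{12}u^3(1,4)^T+O(u^4+p|u|+p^2). \tag{20}$$

Put $\rho=u^3/(12\varepsilon)$. By (15) and (20), $h/\varepsilon\to1+\rho\varphi(s)$ along the post-fault $Y$-orbit, uniformly for bounded $\rho$. The function $\varphi$ is a damped sinusoid with $\varphi(0)=23/9>0$. Its global minimum is negative and nondegenerate, and is attained at a single $s^*>0$. Direct evaluation gives $\rho^*\approx0.36$.

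By (14), the first loss of stability occurs at $\rho=\rho^*+o(1)$. Together with $t^{cl}\sim\frac38u^2$, this gives the asymptotic formula.

At that clearing time $h>0$ and $\Delta>0$, so by Theorem 2(a) the trajectory ends tangentially with $h=Yh=0$. This happens near $s^*$, where $Y^2h>0$. Afterwards $h$ stays positive, by convexity near $s^*$ and uniform convergence elsewhere. Theorem 1(a) therefore applies.

Finally, Taylor expansion gives $C_u=-\frac14u^2(1,4)^T+O(u^3+p)$, and $u^2\asymp p^{2/3}$ at the CCT. Hence the local minimum $\mu$ of $h$ has $u$-derivative $\frac14u^2(\varphi(s^*)+o(1))\ne0$, which is transversality. ∎

## VI. Conclusions and Future Work

For $n\ge3$, the quasi-stability boundary of a DAE can robustly contain a component absent from the customary list. Under the conditions of Theorem 2 it must appear near an SIB, and it can determine the CCT of an ordinary three phase fault. For a transversal exit, the CCT sensitivity is given by (11).

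For generic systems with $n\le4$, no further singular mechanism is needed outside a negligible set. For $n\ge5$ we have proved this only for end points outside the codimension five set $Z$. Whether trajectories ending in $Z$ can robustly form another component remains open. Trajectories that never end on $S$ are not classified here, and Theorem 3 does not automatically apply within structured model classes.

## References

[1] C. Mishra, "Critical clearing time sensitivity for differential-algebraic power system model," arXiv:2007.10813, 2020.

[2] I. A. Hiskens and D. J. Hill, "Energy functions, transient stability and voltage behaviour in power systems with nonlinear loads," *IEEE Trans. Power Syst.*, vol. 4, 1989.

[3] V. Venkatasubramanian, H. Schättler and J. Zaborszky, "Dynamics of large constrained nonlinear systems—a taxonomy theory," *Proc. IEEE*, vol. 83, 1995.

[4] H.-D. Chiang and L. F. C. Alberto, *Stability Regions of Nonlinear Dynamical Systems*. Cambridge Univ. Press, 2015.

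[5] S. Sharma, S. Pushpak, V. Chinde and I. Dobson, "Sensitivity of transient stability critical clearing time," *IEEE Trans. Power Syst.*, vol. 33, 2018.

[6] C. Mishra, R. Sen Biswas, A. Pal and V. A. Centeno, "Critical clearing time sensitivity for inequality constrained systems," arXiv:1909.06696, 2019.

[7] Z. Li, Y. Yao and D. Gan, "Power system voltage stability boundary: Computational results and applications," arXiv:2508.03119, 2025.

[8] V. Venkatasubramanian, H. Schättler and J. Zaborszky, "Local bifurcations and feasibility regions in differential-algebraic systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[9] F. Takens, "Constrained equations; a study of implicit differential equations and their discontinuous solutions," in *Lecture Notes in Math.*, vol. 525. Springer, 1976.

[10] T. Vo and M. Wechselberger, "Canards of folded saddle-node type I," *SIAM J. Math. Anal.*, vol. 47, 2015.

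[11] C. Perryman and S. Wieczorek, "Adapting to a changing environment: Non-obvious thresholds in multi-scale systems," arXiv:1401.5268, 2014.

[12] E. O'Sullivan, K. Mulchrone and S. Wieczorek, "Rate-induced tipping to metastable zombie fires," arXiv:2210.02376, 2022.

[13] M. Wechselberger, "À propos de canards," *Trans. Amer. Math. Soc.*, vol. 364, 2012.

[14] R. E. Beardmore and R. Laister, "The flow of a DAE near a singular equilibrium," *SIAM J. Matrix Anal. Appl.*, vol. 24, 2002.

[15] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, 1998.

[16] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.

[17] A. Kriegl and P. W. Michor, *The Convenient Setting of Global Analysis*. Amer. Math. Soc., 1997.
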